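# ℓ₀ Factor Analysis: A Square-Root Law for Counting Factors in Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ℓ₀ Factor Analysis, a covariance matrix is split into a low-rank part and a sparse noise covariance of unknown support. We determine how weak the factors may be if their number is to be recovered from $N\ge p$ Gaussian samples in dimension $p$. The loading space is assumed incoherent. The noise covariance has eigenvalues in a known fixed interval $[1/M,M]$ and at most $d$ nonzero off-diagonal entries per row, where the known bound $d$ may be as large as $p/\mathrm{polylog}(p)$. When the noise covariance is known, the threshold for the whitened factor strength is $\sqrt{p/N}$. We prove that this threshold remains attainable under unknown sparse noise if and only if $d=o(\sqrt p)$. In general, the minimax threshold has order
$$\sqrt{p/N}+\min\Big\{1,\ d\big/\sqrt{N\log(2+d/\sqrt p)}\Big\}.$$
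Above this order, we also find the minimax rate for the loading space. All upper bounds are attained in polynomial time, even when weak factors coexist with arbitrarily strong ones.

## I. Introduction

Deciding how many latent factors underlie a set of measurements is a basic task of Factor Analysis (FA), with a long history in econometrics and system identification [2], [3]. We consider the static model
$$y_i=\Gamma u_i+w_i,\qquad i=1,\dots,N,\tag{1}$$
in which

- only the vectors $y_i\in\mathbb R^p$ are observed,
- the loading matrix $\Gamma\in\mathbb R^{p\times r}$ has unknown rank $r$,
- the factors $u_i\sim\mathcal N(0,I_r)$ and the noises $w_i\sim\mathcal N(0,S)$ are all independent.

Thus $y_i$ has covariance $L+S$ with $L=\Gamma\Gamma^\top$. We write $\check\Sigma=N^{-1}\sum_i y_iy_i^\top$ for the sample covariance.

Wang, Zhu and Liu [1] replace the classical requirement that $S$ be diagonal by a penalty on its $\ell_0$ norm, so that the correlated pairs need not be known. They study the resulting optimization problem and report experiments in which $r$ and the loading space are recovered. This leaves a statistical question. A weak factor changes all covariances a little, whereas sparse noise changes a few of them by more. When can $N$ samples tell the two apart, and how much is lost by not knowing the noise?

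If $S$ is known, one can whiten the data. The detection threshold is then the Baik–Ben Arous–Péché value $\sqrt{p/N}$ [4]–[6]; see [7] on the benefits of whitening. For unknown correlated noise, the methods of [2], [9] require diverging factor strengths, while [8] looks for eigenvalues outside the unwhitened noise spectrum. Convex low-rank plus sparse methods give sufficient conditions for recovery [10]–[12]. Even without factors, the usual bound for estimating $S$ by thresholding is $d\sqrt{\log p/N}$ [13]. Farnè [14] recently studied noise patterns of bounded degree through the distance to the nearest explanation with one factor fewer, and obtained a detection floor in terms of that distance. To our knowledge, the minimax threshold for unknown sparse noise has not been determined.

We determine its order under Assumption 1 below, and we show that it equals the known-noise threshold asymptotically exactly when $d=o(\sqrt p)$. Once $d$ reaches any fixed multiple of $\sqrt p$, sparse noise can conceal a factor that would be detected if $S$ were known. For $d\ge p^{1/2+\delta}$, the optimal dependence on $d$ improves on the thresholding bound by a factor of order $\log p$.

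Several ideas are borrowed. The first stage of our algorithm is an alternating thresholding scheme of the kind in [15]. The second uses characteristic functions, as in the estimation of a null distribution under sparse mean shifts [16], [17]. Kotekal and Gao [17] prove an analogous logarithmic gain in that scalar problem. Entrywise transforms of $\check\Sigma$ at scale $N^{-1/2}$ appear in [18]. Our lower bounds combine moment matching [19] with the second moment method [6]. They also use a reduction in the spirit of [20], [21], here running from a matrix observed in independent noise to Gaussian samples.

### A. Organization

Section II defines the model class and states the results. Section III gives the algorithm and proves the upper bounds. Section IV proves the lower bounds, and Section V concludes. One random matrix estimate is deferred to the Appendix.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Eigenvalues $\lambda_j$ are in decreasing order. The entrywise product is $\circ$, the all-ones matrix is $J$, and $f[A]$ denotes entrywise application of $f$.

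The factorization norm $\|A\|_\circ$ is the minimum, over all factorizations $A=XY^\top$, of the largest row norm of $X$ times that of $Y$. It satisfies the standard inequalities
$$\|A\|_{\max}\le\|A\|_\circ,\qquad \|A\circ B\|\le\|A\|_\circ\|B\|,\qquad \|A\circ B\|_\circ\le\|A\|_\circ\|B\|_\circ.\tag{2}$$

Limits are taken as $p\to\infty$, and $p$ is assumed large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the parameters considered. Positive constants $c,C$ depend at most on $M$ and may change from line to line.

## II. Problem Formulation and Main Results

Fix $M\ge2$. The sample size $N$, the degree $d\ge1$ and the coherence level $\mu$ may depend on $p$.

**Assumption 1.** $N\ge p$, $\ \mu\ge\log p$, and $(d+\sqrt p)\,\mu^{13}\le p$.

**Definition 1.** The class $\mathscr D$ consists of the pairs $(L,S)$ such that

- $L\succeq0$, and the orthogonal projector $P$ onto its range has $\max_iP_{ii}\le\mu/p$;
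- $M^{-1}I\preceq S\preceq MI$, and each row of $S$ has at most $d$ nonzero off-diagonal entries.

The first condition implies $r\le\mu$. It holds w.h.p. for i.i.d. Gaussian loadings when $\mu\ge C(r+\log p)$. We impose no upper bound on $\|L\|$ and no lower bound on the nonzero off-diagonal entries of $S$.

The strength of the weakest factor is $\theta(L,S):=\lambda_r(S^{-1}L)$, with $\theta(0,S):=\infty$. Let $\mathscr D(\theta)$ be the set of pairs in $\mathscr D$ of strength at least $\theta$. The minimax error for counting the factors is
$$\mathcal R(\theta):=\inf_{\hat r}\ \sup_{(L,S)\in\mathscr D(\theta)}\mathbb P(\hat r\ne\operatorname{rank}L),$$
where the infimum is over all, possibly randomized, estimators. Put $\gamma:=p/N$ and
$$\theta_*:=\sqrt\gamma+\min\left\{1,\ \frac{d}{\sqrt{N\log(2+d/\sqrt p)}}\right\}.\tag{3}$$

**Theorem 1 (Square-root law).** *Under Assumption 1, the following hold.*

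1. *If $d=o(\sqrt p)$, then $\mathcal R((1+\eta)\sqrt\gamma)\to0$ for every fixed $\eta>0$. This is achieved by one polynomial-time estimator.*
2. *For every fixed $\eta\in(0,1)$, $\liminf\mathcal R((1-\eta)\sqrt\gamma)>0$, even if $S=I$ is known.*
3. *If $\liminf d/\sqrt p>0$, then $\liminf\mathcal R((1+\eta)\sqrt\gamma)>0$ for some fixed $\eta>0$.*

Point 2 is essentially known [5], [6] and is included as the benchmark. By passing to a subsequence in Point 3, we see that the conclusion of Point 1 holds if and only if $d=o(\sqrt p)$.

**Theorem 2 (Minimax threshold).** *Under Assumption 1, $\mathcal R(C\theta_*)\to0$ and $\liminf\mathcal R(c\theta_*)\ge1/3$. The upper bound is achieved in polynomial time.*

**Theorem 3 (Loading space).** *Under Assumption 1, let $\theta\ge C\theta_*$ and $\rho:=\theta_*/\theta+\sqrt{\gamma/\theta}$. A polynomial-time estimator satisfies $\|\hat P-P\|\le C\rho$ w.h.p. on $\mathscr D(\theta)$. Conversely, every estimator satisfies*
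$$\sup_{\mathscr D(\theta)}\mathbb P(\|\hat P-P\|\ge c\rho)\ge1/4.$$

*Remark 1.* The barrier at $\sqrt p$ is not a failure of identifiability, since $\theta_*\to0$ as $N\to\infty$ throughout the permitted range of $d$. The theorems concern the statistical model of [1], and make no claim about the particular penalized estimator proposed there.

## III. Algorithm and Upper Bounds

### A. The algorithm

In this section and the Appendix, replace $d$ by $\max\{d,p^{1/3}\}$. This enlarges $\mathscr D$, preserves the condition $d=o(\sqrt p)$, and changes $\theta_*$ by at most a constant factor. Set
$$D=d+\sqrt p,\qquad \varepsilon=C_0\sqrt{\frac{\log p}N},\qquad t=\frac{\sqrt{\log(1+d/\sqrt p)}}M,\qquad \omega=t\sqrt N,\qquad \beta=\frac d\omega,$$
where $C_0$ is a large constant. Assumption 1 gives $\mu\le p^{1/26}$, and clearly $t^2\le d/\sqrt p$. Hence
$$t^2\le\mu,\qquad t^2D\le2\mu d,\qquad \sqrt{D/p}\le2\mu^{-13/2},\qquad \mu^4\le\sqrt d.\tag{4}$$
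Also, $\sqrt\gamma+\min\{1,\beta\}\le C\theta_*$.

Let $\mathcal H_\zeta$ set to zero the entries of modulus at most $\zeta$; this is an $\ell_0$ proximal operator. Let $\mathcal T_\lambda$ set to zero the eigenvalues of a symmetric matrix that do not exceed $\lambda$.

**Algorithm 1.** Input: $\check\Sigma,N,d,M$.

1. Let $k_0\ge0$ be the least integer with $2^{k_0}\varepsilon\ge\max_i\check\Sigma_{ii}$. Set $L^0=0$.
2. For $k=0,\dots,k_0$, put $\zeta_k=2^{k_0-k}\varepsilon$ and compute
$$S^k=\mathcal H_{2\zeta_k}(\check\Sigma-L^k),\qquad L^{k+1}=\mathcal T_{\sqrt{pD}\,\zeta_k}(\check\Sigma-S^k).$$
3. Put $R=\check\Sigma-L^{k_0+1}$ and return
$$\hat S_{ij}=R_{ij}-e^{t^2R_{ii}R_{jj}/2}\,\frac{\sin(\omega R_{ij})}{\omega}.\tag{5}$$

The algorithm uses $k_0+1$ spectral decompositions, a number logarithmic in $N$ and $\|\check\Sigma\|_{\max}$. The sine in (5) limits the influence of each nonzero entry of $S$. The exponential compensates for the damping of the sine by sampling noise.

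### B. Analysis of the thresholding stage

We first absorb the sampling error of the factors into the low-rank part. Write the $N\times p$ data matrix as $U\Gamma^\top+W$. Complete $Q_1=U(U^\top U)^{-1/2}$ to an orthogonal matrix $[Q_1\ Q_2]$, and let $W_j=Q_j^\top W$. Then $U,W_1,W_2$ are independent, and the rows of $W_1,W_2$ are i.i.d. $\mathcal N(0,S)$. We obtain the exact decomposition
$$\check\Sigma=\tilde L+Z,\qquad \tilde L=\tilde\Gamma\tilde\Gamma^\top,\qquad Z=W_2^\top W_2/N,\tag{6}$$
where $\tilde\Gamma=\Gamma'+W_1^\top/\sqrt N$ and $\Gamma'=\Gamma(U^\top U/N)^{1/2}$. The two summands in (6) are independent.

Put $n=N-r$, $\bar S=\mathbb EZ=(n/N)S$ and $E=Z-\bar S$. Let $\tilde P$ project onto the range of $\tilde L$, and let $\Omega$ be the support of $S$.

**Lemma 1.** *The following hold w.h.p., where statements about $\lambda_r$ apply when $r\ge1$.*

1. *$\|E\|\le C\sqrt\gamma$, $\ \|E\|_{\max}\le\varepsilon$, and $\max_i\|e_i^\top E\tilde P\|\le\sqrt r\,\varepsilon$.*
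2. *$\max_i\tilde P_{ii}\le C\mu/p$, $\ \lambda_r(\tilde L)\ge c\lambda_r(L)$, and $\|\tilde P-P\|\le C\sqrt{\gamma/\lambda_r(L)}$.*
3. *If $\theta=\theta(L,S)\ge\sqrt\gamma$, then $\lambda_r(S^{-1}\tilde L)\ge(1-o(1))(\theta+\gamma)$.*

*Proof.* We repeatedly use the following fact [22]. With probability at least $1-2e^{-x^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are within $\sqrt b+x$ of $\sqrt a$.

This gives the bound on $\|E\|$. For fixed unit vectors $x,y$, Bernstein's inequality gives $\mathbb P(|x^\top Ey|>\varepsilon)\le p^{-3}$. Apply it to the coordinate vectors and to an orthonormal basis of the range of $\tilde L$, which is independent of $E$. Point 1 follows.

The same fact gives, simultaneously for all $x\in\mathbb R^r$,
$$\|\tilde\Gamma x\|\ge\frac{\|(I-P)W_1^\top x\|}{\sqrt N}\ge c\sqrt\gamma\|x\|,\qquad \frac{\|W_1^\top x\|}{\sqrt N}\le C\sqrt\gamma\|x\|.$$
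Thus $\|\Gamma'x\|\le C\|\tilde\Gamma x\|$. Since $\|U^\top U/N-I\|=o(1)$, we get $\lambda_r(\tilde L)\ge c\lambda_r(L)$. Next,
$$\|(I-P)\tilde\Gamma x\|\le C\sqrt{\gamma/\lambda_r(L)}\,\|\tilde\Gamma x\|,$$
which bounds $\|\tilde P-P\|$ because the two ranks agree. The columns of $W_1$ have norm at most $C\sqrt\mu$, so
$$|e_i^\top\tilde\Gamma x|\le\sqrt{\mu/p}\,\|\Gamma'x\|+C\sqrt{\mu/N}\,\|x\|\le C\sqrt{\mu/p}\,\|\tilde\Gamma x\|.$$
This proves Point 2.

Finally, $S^{-1/2}W_1^\top$ is standard Gaussian. For every unit $x$, the component of $S^{-1/2}\tilde\Gamma x$ in the range of $S^{-1/2}\Gamma$ has norm at least $(1-o(1))\sqrt\theta-C\sqrt{\mu/N}$. The orthogonal component has norm at least $(1-o(1))\sqrt\gamma$. Since $\mu/N=o(\gamma)$ and $\gamma\le\theta$, Point 3 follows. ∎

For the rest of this section we work on the event of Lemma 1.

**Lemma 2.** *Let $H$ be symmetric and suppose that, for all $i$,*
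$$\|H\|\le CD\zeta,\qquad\|e_i^\top H\|\le C\sqrt p\,\zeta,\qquad\|e_i^\top H\tilde P\|\le C\sqrt D\,\zeta.$$
*Then, with $\lambda=\sqrt{pD}\,\zeta$,*
$$\|\mathcal T_\lambda(\tilde L+H)-\tilde L\|_\circ\le C\mu\sqrt{D/p}\,\zeta.$$

*Proof.* Let $\mathcal T_\lambda(\tilde L+H)=V\Lambda V^\top$, where $\Lambda$ contains the retained eigenvalues. Put $X=\tilde LV\Lambda^{-1}$ and $Y=HV$. Then $V=X+Y\Lambda^{-1}$, so
$$V\Lambda V^\top-\tilde L=(X\Lambda X^\top-\tilde L)+XY^\top+YX^\top+Y\Lambda^{-1}Y^\top.\tag{7}$$

Since $\|H\|/\lambda\le C\sqrt{D/p}\le1$, we have $\|X\|\le2$. As $X=\tilde PX$, its rows have norm at most $C\sqrt{\mu/p}$. Moreover, $\|(I-\tilde P)V\|\le\|H\|/\lambda$, whence
$$\|e_i^\top Y\|\le\|e_i^\top H\tilde P\|+\|e_i^\top H\|\,\|H\|/\lambda\le C\sqrt D\,\zeta.$$
The last three terms in (7) therefore obey the required bound.

Those terms also have spectral norm at most $C\lambda$. So does the left side of (7), because $\tilde L+H\succeq-\lambda I$. Consequently $K=X\Lambda X^\top-\tilde L$ has $\|K\|\le C\lambda$. Since $K=\tilde PK\tilde P$, we conclude that $\|K\|_\circ\le C\mu\lambda/p$, as required. ∎

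**Proposition 1.** *The error $\Delta=\tilde L-L^{k_0+1}$ satisfies*
$$\|\Delta\|_\circ\le\varrho:=C\mu^{3/2}\sqrt{D/(pN)}.$$

*Proof.* We show by induction that $\|L^k-\tilde L\|_{\max}\le\zeta_k$. This holds for $k=0$ because $0\preceq\tilde L\preceq\check\Sigma$.

Given the bound at step $k$, the matrix $\check\Sigma-L^k$ differs from $\bar S$ by at most $2\zeta_k$ in each entry. Hence $S^k-\bar S$ is supported on $\Omega$ and has entries of modulus at most $4\zeta_k$. By Lemma 1,
$$H=\check\Sigma-S^k-\tilde L=E+\bar S-S^k$$
satisfies the hypotheses of Lemma 2 with $\zeta=\zeta_k$. Thus
$$\|L^{k+1}-\tilde L\|_\circ\le C\mu\sqrt{D/p}\,\zeta_k\le\zeta_k/2.$$
At the last step, $\zeta_{k_0}=\varepsilon\le C\sqrt{\mu/N}$. ∎

### C. Analysis of the sine correction

Define
$$A_{ij}=e^{t^2S_{ii}S_{jj}/2},\qquad \Psi=A\circ\exp[\mathrm i\omega Z]-J.$$
The next estimate carries no logarithmic factor, which is essential for locating the transition at $\sqrt p$.

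**Lemma 3.** *W.h.p., $\|\Psi-\mathrm i\omega E\|\le Cd$.*

The proof is in the Appendix.

**Proposition 2.** *W.h.p., $\|\hat S-S\|\le C\beta$.*

*Proof.* First consider $F=A\circ\sin[\omega R]/\omega$, which uses the true diagonal of $S$. Since $R=Z+\Delta$,
$$\omega F=\sin[\omega\Delta]+\operatorname{Im}\Psi+\operatorname{Im}\big(\Psi\circ(\exp[\mathrm i\omega\Delta]-J)\big).$$
By (4), $\omega\varrho\le1$. The power series and (2) give $\|\exp[\mathrm i\omega\Delta]-J\|_\circ\le2\omega\varrho$. Also, $\|\sin[\omega\Delta]-\omega\Delta\|\le p(\omega\varrho)^3$. Lemmas 1 and 3 give $\|\Psi\|\le C(d+t\sqrt p)$, and therefore
$$\omega\|F-\Delta-E\|\le p(\omega\varrho)^3+Cd+Ct\sqrt p\,\omega\varrho.$$
Using (4) again,
$$p(\omega\varrho)^3\le Ct^3\mu^{9/2}D\sqrt{D/p}\le Cd,\qquad t\sqrt p\,\omega\varrho\le C\mu^{5/2}d/\sqrt D\le Cd.$$
Thus $\|F-\Delta-E\|\le C\beta$. In particular, $\|F\|\le C(p\varrho+\beta)$.

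Let $s$ and $\hat s$ be the diagonals of $S$ and $R$, viewed as vectors. Then $\|\hat s-s\|_\infty\le C\varepsilon$, so $\|\hat s\hat s^\top-ss^\top\|_\circ\le C\varepsilon$. The matrix subtracted in (5) is
$$\hat F=\exp[t^2(\hat s\hat s^\top-ss^\top)/2]\circ F.$$
Since $t^2\varepsilon=o(1)$, (2) yields $\|\hat F-F\|\le Ct^2\varepsilon(p\varrho+\beta)$. This is at most $C\beta$, because
$$\omega t^2\varepsilon p\varrho\le Ct^3\mu^2\sqrt D\le C\mu^{7/2}d/\sqrt D\le Cd.$$
Finally, $\hat S=\bar S+(E+\Delta-\hat F)$ and $\|\bar S-S\|\le M\mu/N\le C\beta$. ∎

### D. Counting the factors

*Proof of the upper bounds in Theorems 2 and 3.* Put $\hat L=\check\Sigma-\hat S$ if $\beta\le1$, and $\hat L=\check\Sigma$ otherwise. By (6), Lemma 1 and Proposition 2, there is a constant $C_1$ such that $\|\hat L-\tilde L\|\le C_1\theta_*$ w.h.p.

Let $\hat r$ count the eigenvalues of $\hat L$ above $C_1\theta_*$, and let $\hat P$ project onto the corresponding eigenvectors. On $\mathscr D(\theta)$ we have $\lambda_r(\tilde L)\ge c\theta$. For $\theta\ge C\theta_*$, Weyl's inequality gives $\hat r=r$, and the Davis–Kahan theorem gives $\|\hat P-\tilde P\|\le C\theta_*/\theta$. Adding the bound on $\|\tilde P-P\|$ from Lemma 1 completes the proof. ∎

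*Proof of Theorem 1, Point 1.* Let $\delta=(d/\sqrt p)^{1/4}$. Then $p^{-1/24}\le\delta\to0$ and $\beta\le C\delta^2\sqrt\gamma$. Define
$$\hat r=\#\big\{j:\lambda_j(\hat S^{-1}\check\Sigma)>(1+\sqrt\gamma)^2+\delta\sqrt\gamma\big\},\tag{8}$$
with $\hat r=0$ if $\hat S$ is not positive definite. By Proposition 2, w.h.p.
$$\lambda_j(\hat S^{-1}\check\Sigma)=(1+O(\delta^2\sqrt\gamma))\,\lambda_j(S^{-1}\check\Sigma)\quad\text{for all }j.\tag{9}$$

The matrix $Z_0=S^{-1/2}ZS^{-1/2}$ is a white Wishart matrix. W.h.p.,
$$\lambda_{r+1}(S^{-1}\check\Sigma)\le\|Z_0\|\le\big(1+\sqrt\gamma+\sqrt{\log p/N}\big)^2=(1+\sqrt\gamma)^2+o(\delta\sqrt\gamma).$$
Hence $\hat r\le r$.

For the reverse inequality we use the resolvent argument of [23]. It suffices to treat an arbitrary sequence of parameters with $r\ge1$ along which $\gamma\to\gamma_0\in[0,1]$. By Lemma 1,
$$S^{-1/2}\tilde LS^{-1/2}\succeq\ell\,VV^\top,\qquad \ell=(1+\eta/2)\sqrt\gamma+\gamma,$$
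where $V$ has $r$ orthonormal columns and is independent of $Z_0$.

For fixed $\kappa>0$, set $z=(1+\sqrt\gamma)^2+\kappa\sqrt\gamma$ and $T=\sqrt\gamma\,(zI-Z_0)^{-1}$. Then $\|T\|\le2/\kappa$ w.h.p. If $\gamma_0>0$, the spectrum of $Z_0$ follows the Marchenko–Pastur law. If $\gamma_0=0$, that of $(Z_0-I)/\sqrt\gamma$ follows the semicircle law [24]. In either case $p^{-1}\operatorname{tr}T$ converges in probability to a number $g(\kappa)$. Evaluating the Stieltjes transform at the upper edge gives
$$\lim_{\kappa\downarrow0}g(\kappa)=(1+\sqrt{\gamma_0})^{-1}.$$
Choose $\kappa$ so that $g(\kappa)>(1+\eta/2+\sqrt{\gamma_0})^{-1}=\lim\sqrt\gamma/\ell$.

By orthogonal invariance of $Z_0$, we may take $V$ Haar distributed. Conditionally on $T$,
$$\mathbb E\|V^\top TV-p^{-1}(\operatorname{tr}T)I\|_{\rm F}^2\le Cr^2\|T\|^2/p,$$
and $r^2/p\to0$. Thus $G=V^\top(zI-Z_0)^{-1}V\succ\ell^{-1}I$ w.h.p. For $y=(zI-Z_0)^{-1}Vx$ with $x\neq0$,
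$$y^\top(Z_0+\ell VV^\top-zI)y=x^\top(\ell G^2-G)x>0.$$
It follows that $\lambda_r(S^{-1}\check\Sigma)>z$. By (8) and (9), $\hat r\ge r$. ∎

## IV. Optimality Theory

Here $d$ has its original meaning. The constants $c,C$ are absolute; in particular, they do not depend on the parameter $\tau$ introduced below. By Pinsker's inequality, whenever $\Sigma,\Sigma'\succeq I/2$,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma)^{\otimes N},\mathcal N(0,\Sigma')^{\otimes N}\big)\le\sqrt N\,\|\Sigma-\Sigma'\|_{\rm F}.\tag{10}$$

### A. Hiding a factor in sparse noise

The first lemma conceals a small shift of most entries by modifying a small fraction of them. Let $\phi$ be the standard normal density.

**Lemma 4.** *Let $0<\alpha\le1/2$, let $k\ge2$ be an integer, and put $b=\sqrt k/3$. For $0\le a\le\alpha/(12\sqrt k)$, there are probability measures $\pi_0,\pi_1$ on $[-b,b]$ with the following properties.*

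1. *$\pi_0$ is symmetric, $\pi_0(\{0\})\ge1-\alpha$, and $\pi_1(\{a\})\ge1-\alpha$.*
2. *Both have mean zero and variance at most $\alpha b^2$.*
3. *$(\pi_1*\phi)/(\pi_0*\phi)=1+f_o+f_e$, where $f_o$ is odd, $f_e$ is even, and, under $\pi_0*\phi$,*
$$\chi_o:=\mathbb Ef_o^2\le\alpha^23^{-k},\qquad \chi_e:=\mathbb Ef_e^2\le\alpha^43^{-k}.$$

*Proof.* Let $q$ be a polynomial of degree at most $k$ with $|q|\le1$ on $[-b,b]$. Bernstein's polynomial inequality gives $|q'|\le2k/b$ on $[-b/2,b/2]$. A second application gives $|q''|\le8k^2/b^2$ on $[-b/4,b/4]$. Since $2ak/b\le\alpha/2$,
$$\Big|\frac{q(a)-q(-a)}2\Big|\le\frac\alpha2,\qquad\Big|\frac{q(a)+q(-a)}2-q(0)\Big|\le\frac{\alpha^2}4.$$
By the Hahn–Banach and Riesz theorems, these two functionals are represented by signed measures $\xi_o,\xi_e$ on $[-b,b]$ of total variation at most $\alpha/2$ and $\alpha^2/4$. After taking odd and even parts, we may assume that $\xi_o$ is odd and $\xi_e$ is even.

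Choose a symmetric measure $\nu\ge|\xi_o|+|\xi_e|$ on $[-b,b]$ of mass $\alpha$, and put
$$\pi_0=(1-\alpha)\delta_0+\nu,\qquad\pi_1=(1-\alpha)(\delta_a-\xi_o-\xi_e)+\nu.$$
These are probability measures with equal first $k$ moments, which proves Points 1 and 2.

For $j>k$, the difference $m_j$ of their $j$th moments has modulus at most $\alpha b^j$ if $j$ is odd, and at most $\alpha^2b^j$ if $j$ is even. By the Hermite expansion, the odd and even parts of $(\pi_1-\pi_0)*\phi$ have squared $L^2(1/\phi)$ norms $\sum m_j^2/j!$, summed over odd and even $j$ respectively. For $j>k$ we have $b^{2j}/j!\le(ek/(9j))^j\le3^{-j}$. Point 3 follows because $\pi_0*\phi\ge\phi/2$. ∎

Fix $\tau\in(0,1/2]$ and let $\sigma=c_0\tau/\sqrt N$, where the absolute constant $c_0$ is chosen in Lemma 5. We use parameters $d_0$ and $k$ such that
$$\liminf d_0/\sqrt p>0,\qquad d_0\le\min\{d,\sqrt{N\log p}\},\qquad 2\le k=O(\log p).$$
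Put
$$\alpha=\frac{d_0}{2p},\qquad\theta_{\max}=\frac{\sigma d_0}{24\sqrt k}.$$
The condition on $a$ in Lemma 4 then reads $0\le\sigma pa\le\theta_{\max}$.

Given signs $v\in\{\pm1\}^p$ and admissible numbers $a_{ij}$, define a symmetric matrix $B$ with zero diagonal by
$$B_{ij}=\sigma v_iv_jx_{ij},\qquad i<j.\tag{11}$$
The $x_{ij}$ are independent. They have law $\pi_0$ in the *null construction* and $\pi_1$ in the *alternative construction*, with $a=a_{ij}$. By symmetry, the null law does not depend on $v$.

Call an entry exceptional if $x_{ij}\ne0$ in the null construction, or if $x_{ij}\ne a_{ij}$ in the alternative one. In both constructions, w.h.p.,
$$\text{each row has at most $d_0$ exceptional entries},\qquad\|B\|\le C\sigma\sqrt{kd_0}\le N^{-1/5}.\tag{12}$$
The first claim is Chernoff's bound. The second follows from [25, Sec. 3]: a symmetric matrix with independent centered entries bounded by $b_*$, and with row sums of variances at most $s_*^2$, has norm at most $C(s_*+b_*\sqrt{\log p})$ w.h.p.

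### B. From noisy entries to Gaussian samples

Lemma 4 concerns independent Gaussian errors, whereas the entries of $\check\Sigma$ are dependent. We bridge this gap by generating the samples from
$$O=(B_{ij}+\sigma g_{ij})_{i<j},$$
where the $g_{ij}$ are independent standard normals.

Let $h(x)=\sum_{j=0}^5h_jx^j$ be the Taylor polynomial at zero of
$$\Big(1+x-\tau^2\sum_{j=0}^4x^{2j}\Big)^{1/2}.$$
Its coefficients are bounded uniformly in $\tau\le1/2$, and $h(0)^2=1-\tau^2$.

**Lemma 5.** *Let $B$ be symmetric with zero diagonal and $\|B\|\le N^{-1/5}$. Let $X$ be independent of $O$ and have $N$ i.i.d. rows of law $\mathcal N(0,K)$, where $I\preceq K\preceq2I$. If $c_0$ is small enough, there is a randomized function of $(O,X)$, not depending on $B$ or $K$, whose law is uniformly within $o(1)$ in total variation of*
$$\mathcal N\big(0,\ I+B+h(B)(K-I)h(B)\big)^{\otimes N}.$$

*Proof.* First consider the ideal recursion
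$$X_5=h_5X,\qquad X_j=h_jX+X_{j+1}B+\tau W_j\quad(j=4,\dots,0),$$
where the $W_j$ are independent standard Gaussian matrices. It gives $X_0=Xh(B)+\tau\sum_{j=0}^4W_jB^j$. The rows of $X_0$ are independent centered Gaussians with covariance
$$h(B)Kh(B)+\tau^2\sum_{j=0}^4B^{2j}.$$
By the choice of $h$, this differs from the desired covariance by $O(\|B\|^6)$ in spectral norm. By (10), the error in total variation is at most $C\sqrt{Np}\,N^{-6/5}=o(1)$. Also, since $N\ge p$, all the $X_j$ have norm at most $C\sqrt N$ w.h.p.

It remains to run the recursion without knowing $B$. Put $\sigma'=\sqrt{10}\,\sigma$. If $z_1,\dots,z_{10}$ are fresh standard normals with average $\bar z$, then the variables $O_{ij}+\sigma'(z_l-\bar z)$ are i.i.d. $\mathcal N(B_{ij},\sigma'^2)$. The diagonal of $B$ is known. We can therefore produce five matrices $B+\sigma'G_j$, where the $G_j$ are independent $p\times p$ matrices of i.i.d. standard normals.

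In place of $X_{j+1}B+\tau W_j$, use
$$X_{j+1}(B+\sigma'G_j)+\big(\tau^2I_N-\sigma'^2X_{j+1}X_{j+1}^\top\big)^{1/2}G_j',$$
with a fresh standard Gaussian matrix $G_j'$. Given the past, this has exactly the required law, provided $\sigma'\|X_{j+1}\|\le\tau$. If that condition fails, output zero. For small $c_0$, it fails with probability $o(1)$. ∎

Now take all $a_{ij}$ equal and consider two laws for $(O,X)$.

- Under $\mathbb P_0$, use the null construction and $K=I$.
- Under $\mathbb P_1$, draw $v$ uniformly and put $u=v/\sqrt p$. Use the alternative construction and $K=I+\vartheta\sqrt\gamma\,uu^\top$, with $O$ and $X$ independent given $v$.

**Lemma 6.** *Let $\vartheta,\chi\ge0$ be constants with $\vartheta^2+\chi<1$, and suppose that $(1+d_0/\sqrt p)^43^{-k}\le\chi$. Put $\mathcal V=e^\chi(1-\vartheta^2-\chi)^{-1/2}$. For every test between $\mathbb P_0$ and $\mathbb P_1$, the larger error probability is at least*
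$$\max\Big\{\frac1{4\mathcal V},\ \frac12-\frac{\sqrt{\mathcal V-1}}4\Big\}-o(1).$$
*For tests based on $X$ alone, this holds with $\chi=0$ and without reference to $d_0,k$.*

*Proof.* Under $\mathbb P_1$, write $X=(\vartheta\sqrt\gamma)^{1/2}zu^\top+G$ with $z$ and $G$ standard Gaussian. Condition on $\|z\|^2\le N+N^{2/3}$, which changes $\mathbb P_1$ by $o(1)$. We compute the second moment of the resulting likelihood ratio using independent copies $(v,z)$ and $(v',z')$. Put $\xi=\langle v,v'\rangle/\sqrt p$.

A coordinate $s$ of a uniform unit vector in $\mathbb R^N$ satisfies $\mathbb Ee^{xs}\le e^{x^2/(2N)}$. Given $v,v'$, the contribution of $X$ is therefore
$$\mathbb E_{z,z'}\exp\big(\vartheta\sqrt\gamma\langle z,z'\rangle\langle u,u'\rangle\big)\le\exp\big((\vartheta^2+o(1))\xi^2/2\big).$$
By Lemma 4, the contribution of $O$ is a product of nonnegative factors:
$$\prod_{i<j}(1+\chi_e+\chi_ov_iv_jv_i'v_j')\le\exp\big(p^2\chi_e/2+p\chi_o\xi^2/2\big)\le e^{\chi+\chi\xi^2/2}.$$
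Since $\xi$ is a normalized sum of independent signs, $\mathbb Ee^{x\xi^2/2}\le(1-x)^{-1/2}$ for $0\le x<1$. The second moment is thus at most $\mathcal V+o(1)$.

The Cauchy–Schwarz inequality now gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\sqrt{\mathcal V-1}+o(1)$ and, for every event $\mathcal A$, $\mathbb P_1(\mathcal A)\le\sqrt{\mathcal V\,\mathbb P_0(\mathcal A)}+o(1)$. These imply the two bounds. ∎

### C. Proofs of the lower bounds

Any estimator of $r$ gives the test "$\hat r\ne0$". The random parameters below belong to the relevant class w.h.p. Hence a lower bound on the testing error also bounds $\mathcal R$, up to $o(1)$.

*Proof of Theorem 1, Point 2.* Take $S=I$, with $L=0$ or $L=(1-\eta)\sqrt\gamma\,uu^\top$. Apply Lemma 6 to $X$ alone, with $\vartheta=1-\eta$. ∎

*Proof of the lower bound in Theorem 2.* The preceding argument with a small $\vartheta$ gives $\liminf\mathcal R(c\sqrt\gamma)\ge1/3$. It remains to obtain the second term of (3) when $d\ge\sqrt p$.

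Take $\tau=1/2$, $\vartheta=0$, $d_0=\min\{d,\sqrt{N\log p}\}$ and $k=\lceil C\log(2+d_0/\sqrt p)\rceil$. For large $C$, Lemma 6 applies with $\chi=10^{-3}$. For a small $c$,
$$\theta_1:=c\min\Big\{1,\ \frac d{\sqrt{N\log(2+d/\sqrt p)}}\Big\}\le\min\{\theta_{\max},1/8\}.\tag{13}$$
Set $a_{ij}=\theta_1/(\sigma p)$. Lemma 5 simulates samples with covariance $I+B$, which we decompose as
$$(L,S)=(0,\ I+B)\ \text{ under }\mathbb P_0,\qquad(L,S)=(\theta_1uu^\top,\ I+B-\theta_1uu^\top)\ \text{ under }\mathbb P_1.$$

In both cases, the nonzero off-diagonal entries of $S$ are the exceptional ones. By (12), w.h.p. there are at most $d$ of them per row and the spectrum of $S$ lies in $[1/2,2]$. Both pairs then belong to $\mathscr D(\theta_1/2)$. Lemma 6 gives an error probability greater than $1/3$. ∎

For Point 3 of Theorem 1, we combine a factor just below the known-noise threshold with a concealed factor in almost the same direction. The simulation loses a fraction of order $\tau^2$ of the strength, while concealment gains a fraction of order $\tau/\sqrt{\log(1/\tau)}$.

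*Proof of Theorem 1, Point 3.* Fix $x\in(0,1]$ such that $d\ge x\sqrt p$ for large $p$. Let $\tau$ be a small constant depending on $x$. Take $d_0=x\sqrt p$, $\vartheta=1-\tau^2$, and the least $k$ with $16\cdot3^{-k}\le\tau^2$. Then $k\le C\log(1/\tau)$. Lemma 6 applies with $\chi=\tau^2$ and $\mathcal V\le C/\tau$, so the testing error is at least $c\tau-o(1)$.

Set
$$\theta_1=\theta_{\max}=\frac{c_0\tau x}{24\sqrt k}\sqrt\gamma,\qquad a_{ij}=\frac{\theta_1}{\sigma p}.$$
Under $\mathbb P_0$, Lemma 5 again simulates the pair $(0,I+B)$. Under $\mathbb P_1$, it simulates the covariance
$$S+\theta_1uu^\top+\theta_2ww^\top,$$
where
$$S=I+B-\theta_1uu^\top,\qquad\theta_2=(1-\tau^2)^2\sqrt\gamma,\qquad w=h(B)u/h(0).$$
On the event (12), $S$ satisfies Definition 1 and $\|w-u\|\le C\|B\|=o(1)$.

We merge the two factors. With $\bar w=(\theta_1u+\theta_2w)/(\theta_1+\theta_2)$ and $L=(\theta_1+\theta_2)\bar w\bar w^\top$,
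$$\theta_1uu^\top+\theta_2ww^\top=L+\frac{\theta_1\theta_2}{\theta_1+\theta_2}(w-u)(w-u)^\top.$$
By (10) and (12), discarding the last term changes the law of the sample by at most
$$C\sqrt N\,\theta_1\sigma^2kd_0\le C\tau^3\sqrt k\,\gamma\le C\tau^3\sqrt k.$$

We check that $L$ is incoherent. The absolute row sums of $B$ are at most $\theta_1+\sigma\sqrt k\,d_0\le1$ for small $\tau$. Hence $\|\bar w\|_\infty\le C/\sqrt p$, while $\|\bar w\|\to1$. Since $\mu\to\infty$, we have $(L,S)\in\mathscr D$.

Finally, $S\preceq(1+o(1))I$, so
$$\theta(L,S)\ge(1-o(1))(\theta_1+\theta_2)\ge\Big(1-2\tau^2+\frac{c\tau x}{\sqrt k}-o(1)\Big)\sqrt\gamma.$$
For small enough $\tau$, this exceeds $(1+\tau^2)\sqrt\gamma$, and
$$\liminf\mathcal R\big((1+\tau^2)\sqrt\gamma\big)\ge c\tau-C\tau^3\sqrt k>0.\qquad∎$$

*Proof of the lower bound in Theorem 3.* We use Assouad's method. Choose disjoint index sets $I_1,I_2$ of size $m=\lfloor p/2\rfloor$. Let $v$ have uniform signs on $I_2$ and equal $1$ elsewhere. Let $u_0$ and $u_v$ be the restrictions of $v/\sqrt m$ to $I_1$ and $I_2$, extended by zero. For $\lambda=2\theta$ and $s\in(0,1]$, put
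$$L_v=\lambda(u_0+su_v)(u_0+su_v)^\top.$$
These matrices are incoherent. If $v,v'$ have Hamming distance $H$, their range projectors satisfy
$$s^2H/m\le\|P_v-P_{v'}\|^2\le4s^2H/m.\tag{14}$$

Suppose that flipping any one sign changes the law of the observation by at most $1/10$ in total variation. Given $\hat P$, let $P_{\hat v}$ be a closest projector in the family. Each sign of $\hat v$ on $I_2$ is wrong with probability at least $0.45$. So at least $m/5$ signs are wrong with probability at least $5/16$. By (14), on that event $\|\hat P-P_v\|\ge s/(2\sqrt5)$. We verify the supposition in two models.

*Case 1: white noise.* This is the classical bound, cf. [26]. Take $S=I$ and $s=c\sqrt{\gamma(1+\lambda)}/\lambda$. With $\lambda'=\lambda(1+s^2)$, the Kullback–Leibler divergence between neighboring models is
$$\frac{N\lambda'^2}{2(1+\lambda')}\|P_v-P_{v'}\|^2\le Cc^2.$$
For small $c$, Pinsker's inequality gives the supposition.

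*Case 2: sparse noise with $d\ge\sqrt p$.* Use the parameters leading to (13), and put $s=\theta_1/(3\lambda)$. The matrix $T_v=L_v-\lambda u_0u_0^\top$ has norm at most $\theta_1$. Its entries have the form $\sigma a_{ij}v_iv_j$, where the $a_{ij}$ are admissible and do not depend on $v$. Draw $B$ from the alternative construction and put $S=I+B-T_v$. Then $(L_v,S)\in\mathscr D(\theta)$ w.h.p.

The covariance is $I+B+\lambda u_0u_0^\top$. Up to $o(1)$ in total variation, its samples are generated from $O$ by applying Lemma 5 with $K=I$ and adding an independent factor with known loading $\sqrt\lambda\,u_0$. We may therefore regard $O$ as the observation.

Flipping one sign affects $p-1$ independent entries of $O$. For either sign, Lemma 4 places their joint law within $\frac12\sqrt{e^{2\chi}-1}$ in total variation of the same null law. Since $\chi=10^{-3}$, the supposition holds.

The larger available value of $s$ is at least $c\rho$; for $d<\sqrt p$, Case 1 alone suffices. ∎

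## V. Conclusion

For Gaussian data with $N\ge p$, incoherent loadings and well-conditioned noise, we have found what an unknown sparse noise covariance costs in FA. The threshold for counting factors is asymptotically unchanged exactly when each variable has $o(\sqrt p)$ noise correlations. Throughout the range of Assumption 1, the threshold has order (3), and the same quantity determines the minimax error for the loading space. These limits are reached in polynomial time.

Our lower bounds also apply under the total budget $\|S\|_0\le p(d+1)$, but the upper bounds need the constraint on each row. Extending them to a total budget, adapting to unknown $d$, and finding the exact threshold when $d/\sqrt p$ has a positive limit remain open.

## Appendix

We use two published inequalities.

- **Maurey–Pisier [27].** Let $F$ be a $C^1$ map into a finite-dimensional normed space, with derivative of polynomial growth. For independent standard Gaussian vectors $g,g'$ and $q\ge1$,
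$$\|F(g)-\mathbb EF(g)\|_{L^q}\le\tfrac\pi2\|F'(g)g'\|_{L^q}.$$
- **Bandeira–van Handel [25, Thm. 3.1].** Let $T$ be a fixed $p\times p$ matrix whose rows and columns have norm at most $s_T$, and let $G$ have i.i.d. standard normal entries. Then
$$\mathbb E\|T\circ G\|\le C\big(s_T+\|T\|_{\max}\sqrt{\log p}\big).$$
By Gaussian concentration, the same bound holds in $L^q$ for $q=\log p$. Complex $T$ is handled by taking real and imaginary parts.

Below, $L^q$ norms of matrices refer to the spectral norm, and $q=\log p$.

*Proof of Lemma 3.* We first bound the fluctuation. Consider
$$F=A\circ\exp[\mathrm i\omega Z]-\mathrm i\omega Z$$
as a function of the standard Gaussian matrix $W_2S^{-1/2}$. Then $F-\mathbb EF=\Psi-\mathbb E\Psi-\mathrm i\omega E$. If $W'$ is an independent copy of $W_2$, the corresponding directional derivative is
$$\frac{\mathrm i\omega}N\,\Psi\circ\big(W_2^\top W'+W'^\top W_2\big).$$

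Given $W_2$, the matrix $W_2^\top W'$ is centered Gaussian with covariance $NZ\otimes S\preceq NM\|Z\|I$. Adding an independent Gaussian matrix and using Jensen's inequality, we may replace it by $\sqrt{NM\|Z\|}\,G$ in an upper bound for the $L^q$ norm. The transposed term is treated in the same way.

Put $a_*=e^{M^2t^2/2}=\sqrt{1+d/\sqrt p}$. Then
$$|\Psi_{ij}|\le a_*-1+\min\{2,\omega|Z_{ij}|\}.$$
Outside $\Omega$ we have $Z_{ij}=E_{ij}$. Consequently,
$$s_\Psi\le\sqrt p\,(a_*-1)+2\sqrt{d+1}+\omega\|E\|,\qquad\|\Psi\|_{\max}\le2a_*.$$
The Gaussian singular value tails give $\|E\|_{L^{2q}}\le C\sqrt\gamma$, and $\|Z\|\le M+\|E\|$. The two inequalities above therefore yield
$$\|F-\mathbb EF\|_{L^q}\le Ct\big(\sqrt p\,(a_*-1)+\sqrt d+t\sqrt p+a_*\sqrt{\log p}\big).$$
Both $t$ and $a_*-1$ are at most $(d/\sqrt p)^{1/2}$. Together with (4), this shows that the right side is at most $Cd$. By Markov's inequality, with probability at least $1-1/p$,
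$$\|\Psi-\mathbb E\Psi-\mathrm i\omega E\|\le Cd.\tag{15}$$

It remains to bound the mean. Fix $i,j$, and put $b=S_{ii}S_{jj}$ and $\lambda_\pm=S_{ij}\pm\sqrt b$. The product of the $i$th and $j$th coordinates of a noise vector has the law of $(\lambda_+g_1^2+\lambda_-g_2^2)/2$, with $g_1,g_2$ independent standard normals. Hence
$$\mathbb Ee^{\mathrm i\omega Z_{ij}}=\prod_\pm\big(1-\mathrm i\lambda_\pm t/\sqrt N\big)^{-n/2}.$$

Outside $\Omega$, this equals $(1+bt^2/N)^{-n/2}$. Since $A_{ij}=e^{bt^2/2}$,
$$|\mathbb E\Psi_{ij}|\le C(t^4+t^2r)/N\le C\mu^2/N.$$
On $\Omega$, including the diagonal, the inequality $\lambda_+^2+\lambda_-^2\ge2b$ gives
$$A_{ij}\,|\mathbb Ee^{\mathrm i\omega Z_{ij}}|\le e^{bt^2/2}(1+2bt^2/N)^{-n/4}\le C.$$
Thus every absolute row and column sum of $\mathbb E\Psi$ is at most $C(d+\mu^2)\le Cd$. So $\|\mathbb E\Psi\|\le Cd$, which with (15) proves the lemma. ∎

## References

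[1] L. Wang, B. Zhu, and W. Liu, "ℓ₀ factor analysis: A P-stationary point theory," arXiv:2409.01888, 2024.

[2] J. Bai and S. Ng, "Determining the number of factors in approximate factor models," *Econometrica*, 2002.

[3] V. Ciccone, A. Ferrante, and M. Zorzi, "Factor models with real data: A robust estimation of the number of factors," *IEEE Trans. Autom. Control*, 2019.

[4] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[5] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

[6] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[7] W. Leeb and E. Romanov, "Optimal spectral shrinkage and PCA with heteroscedastic noise," arXiv:1811.02201.

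[8] A. Onatski, "Determining the number of factors from empirical distribution of eigenvalues," *Rev. Econ. Stat.*, 2010.

[9] J. Fan, Y. Liao, and M. Mincheva, "Large covariance estimation by thresholding principal orthogonal complements," *J. R. Stat. Soc. B*, 2013.

[10] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, 2011.

[11] X. Luo, "Recovering model structures from large low rank and sparse covariance matrix estimation," arXiv:1111.1133.

[12] M. Farnè and A. Montanari, "A large covariance matrix estimator under intermediate spikiness regimes," arXiv:1711.08950.

[13] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, 2008.

[14] M. Farnè, "Structural latent dimension under declared links: Margins, tangent cones and detection limits," arXiv:2611.19322, 2026.

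[15] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *NIPS*, 2014.

[16] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, 2010.

[17] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[18] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, 2016.

[19] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[20] M. Brennan and G. Bresler, "Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness," arXiv:1902.07380.

[21] G. Bresler and A. Harbuzova, "Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation," arXiv:2503.02802.

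[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[23] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

[24] Z. D. Bai and Y. Q. Yin, "Convergence to the semicircle law," *Ann. Probab.*, 1988.

[25] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[26] T. T. Cai, Z. Ma, and Y. Wu, "Optimal estimation and rank detection for sparse spiked covariance matrices," arXiv:1305.3235.

[27] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.
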